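# The implicit bias of debiasing: a sharp threshold for safe semi-supervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased semi-supervised learning (DeSSL) adds a confidence loss on the unlabelled data and subtracts the same loss on the labelled data. This makes the risk estimate unbiased. We ask which classifier the estimate selects when the model can interpolate. For binary linear and kernel models, the answer changes at a critical weight of the confidence loss: $1$ for pseudo-labelling, $1/2$ for the Gini index and $0$ for the entropy. Below this weight, debiasing leaves the limiting optimisation problem unchanged, and a margin bound holds. Above it, the limiting decision boundary passes through every labelled point. We prove that this is harmful for every non-degenerate distribution. With $d$ features and $n_l<d$ labels, the test error is bounded away from zero when $n_l/d$ exceeds $1/2$, and it tends to that of a coin flip as $n_l/d\to1$. The threshold $1/2$ is sharp. With a Gaussian kernel and vanishing weight decay, the error tends to $1/2$ for every bounded, compactly supported input density, however well the classes are separated. Clipping the confidence loss removes the failure and preserves unbiasedness.

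## 1 Introduction

Many semi-supervised learning (SSL) methods reward a model for being confident on unlabelled data. They can do worse than the *complete case*, the baseline that uses the labelled data only. Schmutz, Humbert and Mattei (2023) proposed to make such methods safe by subtracting the reward on the labelled data. Their objective, DeSSL, is an unbiased estimate of the risk whatever the weight $\lambda$ of the reward. They deduce consistency, asymptotic normality and a Rademacher bound.

These guarantees are informative when the empirical objective is uniformly close to the risk. The complete case has another guarantee, which needs no such closeness. On separable data, logistic regression with vanishing weight decay selects the maximum-margin classifier, whose error bound does not depend on the dimension. Does this guarantee survive debiasing?

A toy problem shows what can happen. Let $x$ be uniform on $[-2,-1]\cup[1,2]$ and let $y$ be its sign. Fit a Gaussian kernel model by debiased pseudo-labelling, with half of the points labelled and vanishing weight decay. Our results show that, as the sample grows, the test error tends to $0$ if $\lambda\le1$ and to $1/2$ if $\lambda>1$. Debiased entropy minimisation has limiting error $1/2$ for every $\lambda>0$. The biased versions of both methods have limiting error $0$ for every $\lambda>0$.

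### 1.1 Contributions

- We identify the classifier selected by DeSSL on each side of a critical weight $\lambda_c$, and prove a margin bound for $\lambda\le\lambda_c$ (Theorems 3.1 and 3.2).
- For $\lambda>\lambda_c$, we prove a lower bound on the test error that holds for every non-degenerate distribution and every minimising sequence. Under a small-ball condition, it holds at a fixed optimisation accuracy (Theorem 3.3).
- We show that ridgeless DeSSL with a Gaussian kernel and $\lambda>\lambda_c$ is asymptotically a coin flip, in every input dimension (Theorem 3.4).
- We show that the weight decay needed to prevent the failure is of order $1/n_l$ in the worst case (Corollary 3.5).

## 2 Debiased semi-supervised learning

### 2.1 The objectives

Labels $y\in\{-1,1\}$ are missing completely at random. We condition on the index sets $\mathcal L$ and $\mathcal U$ of the labelled and unlabelled points, of sizes $n_l,n_u\ge1$. The model is $f_\theta(x)=\langle\theta,\Phi(x)\rangle$, with features in a Hilbert space of dimension $d\le\infty$. Its test error is $\operatorname{err}(\theta)=\mathbb P(yf_\theta(x)\le0)$.

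Let $\ell(t)=\log(1+e^{-t})$. For a surrogate $h$ and a weight $\lambda>0$, the biased and debiased objectives are

$$\hat{\mathcal R}_{SSL}(\theta)=\frac1{n_l}\sum_{i\in\mathcal L}\ell(y_if_\theta(x_i))+\frac\lambda{n_u}\sum_{j\in\mathcal U}h(f_\theta(x_j)),$$

$$\hat{\mathcal R}_{DeSSL}(\theta)=\hat{\mathcal R}_{SSL}(\theta)-\frac\lambda{n_l}\sum_{i\in\mathcal L}h(f_\theta(x_i)).$$

We write $\hat\theta_\gamma$ for any minimiser of the objective plus $\gamma\|\theta\|^2$. The objective is DeSSL unless stated otherwise.

The distribution is *non-degenerate* if $\mathbb P(f_\theta(x)=0)=0$ for all $\theta\ne0$. In that case $\operatorname{err}$ is continuous away from $0$.

### 2.2 Surrogates and their critical weights

The following assumption is in force throughout.

**Assumption 2.1.** The function $h$ is positive, even, Lipschitz and nonincreasing on $[0,\infty)$, and $t^{-1}\log h(t)\to-1$ as $t\to\infty$.

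Define

$$\lambda_c=\inf_t\frac{\ell(t)}{h(t)},\qquad \psi=\ell-\lambda h,\qquad \psi_*=\inf_t\psi(t).$$

Thus $\lambda\le\lambda_c$ means that the weighted surrogate never exceeds the loss of the most probable label. With $p_t=1/(1+e^{-t})$, the usual choices are as follows.

| Surrogate | $h(t)$ | $\lambda_c$ |
|---|---|---|
| Entropy | $-p_t\log p_t-(1-p_t)\log(1-p_t)$ | $0$ |
| Gini index | $2p_t(1-p_t)$ | $1/2$ |
| Pseudo-label, threshold $\tau\in[1/2,1)$ | $\min\{\ell(\lvert t\rvert),\log(1/\tau)\}$ | $1$ |

In each row $\ell\ge\lambda_ch$, and $\ell/h\to\lambda_c$ at $+\infty$. The last row is the continuous function whose gradient is the usual thresholded pseudo-label gradient.

The DeSSL objective is $\psi_*$ plus a sum of nonnegative terms:

$$\Delta(\theta):=\hat{\mathcal R}_{DeSSL}(\theta)-\psi_*=\frac1{n_l}\sum_{i\in\mathcal L}\big(\psi(y_if_\theta(x_i))-\psi_*\big)+\frac\lambda{n_u}\sum_{j\in\mathcal U}h(f_\theta(x_j)).\tag{1}$$

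The function $\psi$ tends to $+\infty$ at $-\infty$ and to $0$ at $+\infty$. If $\lambda\le\lambda_c$, then $\psi_*=0$. If $\lambda>\lambda_c$, then $\psi_*<0$ is attained at some finite $t_*$, and there is a $K$ such that

$$\psi(t)-\psi_*\ge|\psi_*|/2\quad\text{whenever }|t|>K.\tag{2}$$

### 2.3 Earlier work

**Debiased objectives.** Prediction-powered inference (Angelopoulos et al., 2023), doubly robust self-training (Zhu et al., 2023) and prediction-powered SSL (Shoham et al., 2025) use the same correction with a fixed teacher. Mani et al. (2025) show that tuning its weight can increase the error of mean estimation in small samples. In DeSSL the model is its own teacher, and we study the classifier that this produces. Zaz et al. (2026) train graph networks on the DeSSL objective with the Gini index, and find $\lambda\in[0,0.5]$ to be the most reliable range. This agrees with $\lambda_c=1/2$, although their models lie outside our setting.

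**Negative empirical risks.** Unbiased risk estimates are known to overfit in other weakly supervised problems when they become negative (Kiryo et al., 2017; Lu et al., 2020; Chou et al., 2020). The idea that negativity is the danger comes from these works. They demonstrate the overfitting experimentally and propose biased corrections. For DeSSL, we prove a lower bound on the test error.

**Margins.** The comparison argument behind Theorem 3.1 is that of Rosset et al. (2003). Grandvalet and Bengio (2006) connect biased entropy minimisation with the transductive SVM. The limit for $\lambda>\lambda_c$ appears to be new.

**Hyperplanes through sample points.** Wagner (2006) and Devroye and King (2011) show that the affine hyperplane through $d$ random points of a set in general position in $\mathbb R^d$ splits the set almost evenly. Devroye and King apply the upper bound theorem for polytopes after adding two test points, and we build on that idea. In these results the points determine the hyperplane. We need to control the best hyperplane in a family of dimension proportional to $d$, and to allow approximate incidences.

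## 3 DeSSL with interpolating models

### 3.1 Which classifier does DeSSL select?

Call the sample *interpolable* if the labelled feature vectors are linearly independent and their span contains no unlabelled feature vector. For a non-degenerate distribution and $n_l<d$, this holds almost surely, whatever $n_u$. Consider the two programmes

$$\min\|v\|\quad\text{s.t.}\quad y_if_v(x_i)\ge1\ \ (i\in\mathcal L),\qquad|f_v(x_j)|\ge1\ \ (j\in\mathcal U),\tag{T}$$

$$\min\|v\|\quad\text{s.t.}\quad f_v(x_i)=0\ \ (i\in\mathcal L),\qquad|f_v(x_j)|\ge1\ \ (j\in\mathcal U).\tag{Z}$$

**Theorem 3.1.** *Fix an interpolable sample. As $\gamma\to0$, the vector $\hat\theta_\gamma/\log(1/\gamma)$ stays in a compact set. Each of its limit points solves*

1. *programme (T), for DeSSL with $\lambda<\lambda_c$ and for biased SSL with any $\lambda>0$;*
2. *programme (Z), for DeSSL with $\lambda>\lambda_c$.*

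The proof is in Appendix A. Programme (T) is the hard-margin transductive SVM. Programme (Z) does not contain the labels, which can therefore only choose among its solutions.

This need not show in the training accuracy. We have $\psi(-t)=\psi(t)+t$, and $\psi'(0)=-1/2$ if $h$ is differentiable at $0$. In that case every minimiser of $\psi$ is positive, so $\hat\theta_\gamma$ classifies all labelled points correctly for small $\gamma$. Their logits stay bounded while the unlabelled logits diverge.

### 3.2 Is DeSSL safe up to the critical weight?

**Theorem 3.2.** *Suppose that $\|\Phi(x)\|\le1$ and $yf_{\theta^*}(x)\ge1$ almost surely, where $\|\theta^*\|\le B$. Let $n_u\ge n_l\ge2$. There are $C,\gamma_0>0$, depending only on $\lambda$ and $h$, such that the following hold for $0<\gamma\le\gamma_0$.*

*(a) For DeSSL with $\lambda\le\lambda_c$, and for biased SSL with any $\lambda>0$,*

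$$\mathbb E\operatorname{err}(\hat\theta_\gamma)\le CB^2\Big(\gamma^{1/3}+\frac{\log^3n_l}{n_l}\Big).$$

*(b) For DeSSL with any $\lambda>0$,*

$$\mathbb E\operatorname{err}(\hat\theta_\gamma)\le C\big(B^2\gamma^{1/3}+(\gamma n_l)^{-1/2}\big).$$

The proof, in Appendix B, uses standard tools. Part (a) gives the margin rate of the complete case, up to logarithms, as $\gamma\to0$. Part (b) is what the Rademacher argument of Schmutz et al. gives, and it is vacuous in that limit.

Part (a) also gives a repair for any surrogate. Replace $\lambda h(t)$ by $\min\{\lambda h(t),\ell(|t|)\}$ in both sums. The estimate remains unbiased, and the new surrogate, taken with weight one, satisfies the hypothesis of (a).

### 3.3 How large is the error above the critical weight?

Set $\mathcal E(\alpha)=0$ for $\alpha\le1/2$ and $\mathcal E(1)=1/2$. In between, set

$$\mathcal E(\alpha)=\max\left\{\frac{(2\alpha-1)^2}{15},\ \ \frac12-2\sqrt{(1-\alpha)\log\frac6{1-\alpha}}\right\}.$$

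This function is continuous on $[0,1]$ and positive on $(1/2,1]$.

**Theorem 3.3.** *Let $\lambda>\lambda_c$ and $\delta\in(0,1)$. Suppose that the distribution is non-degenerate and that $d/2<n_l<d$. Put*

$$I=\big[\mathcal E(n_l/d)-\delta,\ \ 1-\mathcal E(n_l/d)+\delta\big].$$

*(a) There is $c>0$, depending only on $\delta$, such that the following holds with probability at least $1-e^{-cd}$ when $d\ge1/c$. For every minimising sequence $(\theta_k)$ of $\hat{\mathcal R}_{DeSSL}$, all limit points of $\operatorname{err}(\theta_k)$ lie in $I$.*

*(b) Suppose also that $n_u\ge n_l$, that the features have finite second moments, and that*

$$\mathbb P\big(|f_\theta(x)|\le t\|f_\theta\|_{L^2}\big)\le\omega(t)\qquad(\theta\ne0,\ t>0),\tag{3}$$

*where $\omega(t)\to0$ as $t\to0$. There is $\varepsilon>0$, depending only on $\delta,\lambda,h,\omega$, such that the following holds with probability at least $1-\delta$ when $d\ge1/\varepsilon$. Every $\theta$ with $\hat{\mathcal R}_{DeSSL}(\theta)\le\inf\hat{\mathcal R}_{DeSSL}+\varepsilon$ has $\operatorname{err}(\theta)\in I$.*

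The proof is in Appendices C and D. Part (a) applies to easy distributions as well as hard ones. It does not depend on a choice of regulariser, and one unlabelled point is enough.

Part (b) shows that the failure does not require very accurate optimisation. Condition (3) holds with $\omega(t)=Ct$, for a universal $C$, whenever $y\Phi(x)$ is log-concave (Carbery and Wright, 2001). This covers the mixture $\Phi(x)\mid y\sim\mathcal N(ym,\Sigma)$ for every $m$ and every $\Sigma\succ0$. The cluster assumption therefore offers no protection.

### 3.4 Gaussian kernels

One might hope to escape Theorem 3.3 by taking $d=\infty$. For the Gaussian kernel, however, the solutions of (Z) use essentially $(1+o(1))n_l$ polynomial features. The model behaves as if $n_l/d\to1$.

**Theorem 3.4.** *Let $\Phi$ be the feature map of a Gaussian kernel of fixed bandwidth on $\mathbb R^p$. Let $x$ have a bounded density with compact support, and let the law of $y$ given $x$ be arbitrary. Suppose that $\lambda>\lambda_c$ and $1\le n_u\le n_l^A$ for a fixed $A$. Then*

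$$\limsup_{\gamma\to0}\Big|\operatorname{err}(\hat\theta_\gamma)-\frac12\Big|\longrightarrow0\quad\text{in probability as }n_l\to\infty.$$

The proof is in Appendix E. No label noise is needed. If the two classes have disjoint compact supports, universality of the kernel provides a $\theta^*$ as in Theorem 3.2. On every such problem, with $n_l\le n_u\le n_l^A$, the limiting error is $0$ for $\lambda\le\lambda_c$ and $1/2$ for $\lambda>\lambda_c$.

### 3.5 How much weight decay restores safety?

**Corollary 3.5.** *Let $\lambda>\lambda_c$, $n_u\ge n_l\to\infty$ and $\gamma=\gamma(n_l)\to0$.*

1. *If $\gamma n_l\to\infty$, the expected error of $\hat\theta_\gamma$ tends to $0$, uniformly over the distributions of Theorem 3.2 with a given $B$.*
2. *If $\gamma n_l\to0$, there is a sequence of such distributions, with $B=\sqrt2$, along which the error tends to $1/2$ in probability.*

The proof is in Appendix F. For $\lambda\le\lambda_c$, every sequence $\gamma\to0$ succeeds, by Theorem 3.2(a).

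## 4 Two solvable examples

The following examples show that the shape of $\mathcal E$ is nearly optimal. Let $\lambda>\lambda_c$, $d\to\infty$ and $n_l/d\to\alpha\in(0,1)$. In each example we construct, from the labelled data, a vector $v\ne0$ with $f_v(x_i)=0$ for all $i\in\mathcal L$. If $\theta_0$ has all its labelled margins equal to $t_*$, then $(\theta_0+kv)_k$ is almost surely a minimising sequence, and its error tends to $\operatorname{err}(v)$.

**Polynomials.** Take the toy distribution of the introduction with $\Phi(x)=(x,x^3,\dots,x^{2d-1})$. Then $yf_v(x)=|x|P(x^2)$, where $P$ is any polynomial of degree less than $d$. Sort the labelled values $|x_i|$ and group them into consecutive pairs. Let $r=\max\{0,\lceil n_l-(d-1)/2\rceil\}$.

Choose $P$ monic, with simple roots at the $x_i^2$ in the $r$ tightest pairs and double roots at the other labelled $x_i^2$. Its degree is $2n_l-2r<d$, and it is negative only inside those pairs. Rescaled uniform spacings have an exponential limiting empirical distribution. With $\rho=(2\alpha-1)_+/\alpha$, we therefore have

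$$\operatorname{err}(v)\to\frac12\int_0^\rho\log\frac1{1-s}\,ds\le\frac{\rho^2}2\le2(2\alpha-1)_+^2.$$

Both the threshold $1/2$ and the quadratic growth of $\mathcal E$ after it are sharp.

**Gaussian noise.** Let $y\Phi(x)=(1,\xi)$ with $\xi\sim\mathcal N(0,I_{d-1})$. Take $v=(1,-w)$, where $w$ is the least-norm solution of $\langle w,\xi_i\rangle=1$ for $i\in\mathcal L$. By the inverse Wishart law, $\|w\|^2$ is distributed as $n_l/\chi^2_{d-n_l}$. Hence

$$\operatorname{err}(v)\to\mathbb P\Big(\mathcal N(0,1)\ge\sqrt{(1-\alpha)/\alpha}\Big).$$

The rate at which $\mathcal E$ approaches $1/2$ is thus sharp up to the logarithm.

## 5 Conclusion

For interpolating linear and kernel classifiers, unbiasedness does not make DeSSL safe. The deciding condition is that the weighted surrogate never exceed the loss of the most probable label. Under this condition, a margin bound holds. Without it, minimising the objective can be no better than guessing, even on separable data. This is compatible with the theorems of Schmutz et al., which concern the regime of uniform convergence.

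Like their theorems, ours are about minimisers of the objective. We do not show that gradient descent reaches them, and early stopping or local minima may protect DeSSL in practice. We also do not treat deep networks or surrogates based on data augmentation. We leave open the exact optimal curve in Theorem 3.3, and whether part (b) needs condition (3).

## A Proof of Theorem 3.1

The sample is interpolable, and a vector space is not a finite union of proper subspaces. Hence some vector is orthogonal to all labelled feature vectors and to no unlabelled one. The labelled logits can also be prescribed arbitrarily. It follows that (T) and (Z) are feasible and that $\inf\Delta=0$. Both programmes and the penalised objective have minimisers, all lying in the finite-dimensional span of the data.

For biased SSL, use (1) with $\psi=\ell$ and $\psi_*=0$. Let $v$ solve the relevant programme and put $s=\log(1/\gamma)$. In case 1, let $\theta_0=0$. In case 2, choose $\theta_0$ with all labelled margins equal to $t_*$.

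Fix $c>1$. By Assumption 2.1 and $\psi\le\ell$, we have $\Delta(\theta_0+csv)=o(\gamma)$. Therefore

$$\Delta(\hat\theta_\gamma)+\gamma\|\hat\theta_\gamma\|^2\le\gamma s^2\big(c^2\|v\|^2+o(1)\big).$$

Letting $c\downarrow1$ gives $\limsup\|\hat\theta_\gamma\|/s\le\|v\|$. Moreover, each term of (1) at $\hat\theta_\gamma$ is $O(s^2e^{-s})$. For $j\in\mathcal U$, Assumption 2.1 then gives $\liminf|f_{\hat\theta_\gamma}(x_j)|/s\ge1$.

In case 1, either $\psi=\ell$ or $\psi\ge(1-\lambda/\lambda_c)\ell$. Hence $\liminf y_if_{\hat\theta_\gamma}(x_i)/s\ge1$ for $i\in\mathcal L$. In case 2, inequality (2) gives $|f_{\hat\theta_\gamma}(x_i)|\le K$ for small $\gamma$. In both cases, every limit point is feasible and has norm at most $\|v\|$. ∎

## B Proof of Theorem 3.2

We use the following consequence of Srebro et al. (2010, Theorem 1). Let $\varphi:\mathbb R\to[0,1]$ have bounded second derivative. Let $z_1,\dots,z_n$ be i.i.d. in the unit ball, with $n\ge2$, and let $R\ge1$. With probability at least $1-1/n$, for all $\|v\|\le R$,

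$$\mathbb E_z\varphi(\langle v,z\rangle)\le\frac2n\sum_i\varphi(\langle v,z_i\rangle)+C_\varphi\frac{R^2\log^3n}n.\tag{4}$$

Put $s=\log(1/\gamma)$ and note that $B\ge1$. For small $\gamma$, the penalised objective at $2s\theta^*$ is at most

$$\ell(2s)+\lambda h(2s)+4\gamma s^2B^2\le5\gamma s^2B^2.\tag{5}$$

**(a)** Here $\psi\ge0$, where $\psi=\ell$ for biased SSL. By (5), $v=\hat\theta_\gamma/s$ has norm at most $3B$. Choose smooth functions $\varphi_1,\varphi_2:\mathbb R\to[0,1]$ such that:

- $\varphi_1(t)=1$ for $t\le-1/4$, and $\varphi_1(t)=0$ for $t\ge-1/8$;
- $\varphi_2(t)=1$ for $|t|\le1/4$, and $\varphi_2(t)=0$ for $|t|\ge1/2$.

Then $\operatorname{err}(v)\le\mathbb E_{x,y}\varphi_1(yf_v(x))+\mathbb E_x\varphi_2(f_v(x))$.

For small $\gamma$, we have $\varphi_1(t)\le\psi(st)$ and $\varphi_2(t)\le h(st)/h(s/2)$, where $h(s/2)=\gamma^{1/2+o(1)}$. By (5), the labelled mean of $\varphi_1$ and the unlabelled mean of $\varphi_2$ are both at most $CB^2\gamma^{1/3}$. Apply (4) to each sample.

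**(b)** Comparison with $\theta=0$ gives $\gamma\|\hat\theta_\gamma\|^2\le\log2-\psi_*$. Let $\mathcal R$ be the logistic risk. By unbiasedness, symmetrisation and Lipschitz contraction, the expected supremum of $\mathcal R-\hat{\mathcal R}_{DeSSL}$ on this ball is at most $C(\gamma n_l)^{-1/2}$. Combine this with (5) and $\operatorname{err}\le\mathcal R/\log2$. ∎

## C Hyperplanes through or near sample points

In this appendix, $\mu$ is a probability measure on $\mathbb R^d$ that gives no mass to any linear hyperplane. The points $z_1,z_2,\dots$ are i.i.d. from $\mu$, and $g$ denotes a linear form.

### C.1 Exact incidences

For $1\le n<d$, put $k=d-n$ and

$$a=\sup\{\mu(g>0):\ g\ne0,\ g(z_1)=\dots=g(z_n)=0\}.$$

**Lemma C.1.** *Let $m\ge k$ and $N=n+m$. Mark $\lfloor d/2\rfloor$ elements of $\{1,\dots,N\}$, and let $X$ count the marked elements in a uniformly random $m$-subset. Then $\mathbb E a^m\le2\,\mathbb P(X\le k-1)$.*

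*Proof.* Call an $n$-subset of $z_1,\dots,z_N$ *exposed* if some form vanishes on it and is positive on the other $m$ points. Conditionally on $z_1,\dots,z_n$, these $n$ points are exposed with probability at least $a^m$. By exchangeability, $\mathbb Ea^m$ is at most the expected fraction of $n$-subsets that are exposed.

Almost surely, any $d$ of the points are linearly independent. Suppose that some subset is exposed by $g$. Adding a small positive multiple of a form equal to $1$ on that subset gives a form $g_0$ that is positive on all $N$ points. Rescale the points to lie in $\{g_0=1\}$. Their convex hull is then a simplicial polytope of dimension $D=d-1$ with at most $N$ vertices. Each exposed subset is the vertex set of a face.

We use the Dehn–Sommerville relations and the upper bound theorem (McMullen, 1970; Ziegler, 1995, Chapter 8). They state that such a polytope has $\sum_{i=0}^D\binom{D-i}{D-n}\mathsf h_i$ faces with $n$ vertices, where

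$$\mathsf h_i=\mathsf h_{D-i},\qquad 0\le\mathsf h_i\le\binom{N-D-1+i}{i}.$$

Here $D-n=k-1$ and $N-D-1=m-k$. Pairing $i$ with $D-i$ bounds the number of exposed subsets by

$$2\sum_{i=0}^{\lfloor D/2\rfloor}\binom{m-k+i}{m-k}\binom{D-i}{k-1}.$$

The $i$th summand counts the $m$-subsets of $\{1,\dots,N\}$ whose $(m-k+1)$th smallest element is $m-k+1+i$. The sum therefore counts the $m$-subsets with at most $k-1$ elements among the last $D-\lfloor D/2\rfloor=\lfloor d/2\rfloor$ positions. Divide by $\binom Nm$. ∎

**Proposition C.2.** *For every $\delta>0$ there is $\eta\in(0,1/2)$, independent of $\mu$, with the following property. Let $d\ge1/\eta$ and $d/2<n<d$. With probability at least $1-e^{-\eta d}$, every $g\ne0$ that vanishes at all but at most $\eta d$ of $z_1,\dots,z_n$ satisfies*

$$\mu(g\le0)\ge\mathcal E(n/d)-\delta.$$

*Proof.* We first show that there is $c=c(\delta)>0$ such that, for $d\ge1/c$ and $1\le n<d$,

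$$\mathbb P\big(a>1-\mathcal E(n/d)+\delta/2\big)\le e^{-cd}.\tag{6}$$

By compactness, it suffices to prove exponential decay along any sequence of measures with $d\to\infty$ and $n/d\to\alpha$. If $\alpha\le1/2$, the event is eventually empty. Otherwise, by Lemma C.1 and Markov's inequality, it suffices to find $m\ge k$ of order $d$ such that

$$\limsup\mathbb P(X\le k-1)^{1/m}\le1-\mathcal E(\alpha)+\delta/4.$$

We treat the two expressions in the definition of $\mathcal E$ in turn.

*First expression.* Put $\beta=2\alpha-1$ and $N=\lceil5n/\beta\rceil$, so that eventually $k\le m\le5d/\beta$. If $X\le k-1$, at least $(\beta/2+o(1))d$ marked elements fall outside the random subset. The expected number is $(\beta/10+o(1))d$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). For large $d$, it gives

$$\mathbb P(X\le k-1)\le\exp\Big(-\frac{\beta d}2\big(\log5-\tfrac45\big)+o(d)\Big)\le e^{-0.4\beta d}.$$

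The $m$th root is at most $e^{-0.08\beta^2}\le1-\beta^2/15$.

*Second expression.* Put $\kappa=1-\alpha$ and $s_0=\sqrt{\kappa\log(6/\kappa)}$, with all expressions extended by continuity at $\kappa=0$. We may assume $s_0<1/4$. Choose $s\in(s_0,1/4)$ with $s\le s_0+\delta/8$, and put $m=\lceil sd\rceil$. Since $s>\kappa$, eventually $m\ge k$.

If $X\le k-1$, some $m-k+1$ of the $m$ draws are all unmarked. Hence

$$\mathbb P(X\le k-1)\le\binom m{k-1}\Big(1-\frac{\lfloor d/2\rfloor}N\Big)^{m-k+1}.$$

The base of the power tends to $1-\frac1{2(\alpha+s)}\le e^s/2$. The upper limit of the $m$th root is therefore at most

$$\frac{e^s}2\Big(\frac{2es}\kappa\Big)^{\kappa/s}\le\frac12e^{s+s_0^2/s}\le\frac12e^{2s}\le\frac12+2s.$$

This proves (6).

Now apply (6) to each subset obtained by deleting at most $\eta d$ points. There are at most $(e/\eta)^{\eta d}$ such subsets. For small $\eta$, a union bound and the uniform continuity of $\mathcal E$ finish the proof. ∎

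### C.2 Approximate incidences

Assume now that $\mu$ has finite second moments, and write $\|g\|$ for the $L^2(\mu)$ norm.

**Proposition C.3.** *For every $\delta\in(0,1)$ there is $\epsilon>0$, independent of $\mu$, with the following property. Let $d\ge1/\epsilon$ and $d/2<n<d$. Let $t>0$ satisfy $\mu(|g|\le t\|g\|)\le\epsilon$ for all $g\ne0$. With probability at least $1-\delta$, every $g\ne0$ such that*

$$|g(z_i)|\le\epsilon t^2\|g\|\quad\text{for all but at most }\epsilon d\text{ indices }i\le n$$

*satisfies $\mu(g\le0)\ge\mathcal E(n/d)-\delta$.*

*Proof.* Let $7\eta$ be the constant of Proposition C.2 for $\delta/2$, and take $\epsilon\le\eta$. Change coordinates so that $\mathbb Ezz^\top=I$. The norm of a form is then its Euclidean norm. Let $Z$ be the matrix with rows $z_1,\dots,z_n$, and let $\sigma_1,\dots,\sigma_n$ be its singular values.

*Step 1: few singular values are small.* For a positive definite matrix $M$,

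$$\mathbb P\big(z^\top Mz\le\tfrac12t^2\operatorname{tr}M\big)\le2\epsilon.\tag{7}$$

Indeed, give each vector $u$ of an orthonormal eigenbasis a weight equal to its eigenvalue. The vectors with $|\langle u,z\rangle|\le t$ have expected total weight at most $\epsilon\operatorname{tr}M$. On the event in (7), their weight is at least $\frac12\operatorname{tr}M$. Markov's inequality gives (7).

Put $\rho=\eta^2t^2d/2$, $G=Z^\top Z+\rho I$, $G_i=G-z_iz_i^\top$ and $q_i=z_i^\top G_i^{-1}z_i$. The standard leave-one-out identity reads

$$\nu:=\sum_{j=1}^n\frac\rho{\sigma_j^2+\rho}=\operatorname{tr}(I_n-ZG^{-1}Z^\top)=\sum_{i=1}^n\frac1{1+q_i}.$$

Let $b$ count the indices with $q_i\le\frac12t^2\operatorname{tr}G_i^{-1}$. Since $G_i$ is independent of $z_i$, inequality (7) gives $\mathbb Eb\le2\epsilon d$. Thus $b\le\eta d$ with probability at least $1-2\epsilon/\eta$. We work on this event.

We have $\operatorname{tr}G_i^{-1}\ge\operatorname{tr}G^{-1}\ge\nu/\rho$. Hence $\nu\le b+2\rho d/(t^2\nu)$, which implies

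$$\nu\le b+\sqrt{2\rho d}/t\le2\eta d.$$

Let $F\subset\mathbb R^n$ be spanned by the left singular vectors with $\sigma_j^2\le\rho$. Then $\dim F\le2\nu\le4\eta d$.

*Step 2: rounding to exact zeros.* Let $g$ be as in the statement, with $\|g\|=1$. Define $r\in\mathbb R^n$ by $r_i=g(z_i)$ if $|g(z_i)|\le\epsilon t^2$, and $r_i=0$ otherwise. With $\circ$ denoting the entrywise product, consider the polytope

$$\Big\{w\in[0,1/\eta]^n:\ \sum_iw_i=n,\ \ r-w\circ r\perp F\Big\}.$$

It contains $(1,\dots,1)$, so it has a vertex $w$. At most $\dim F+1$ coordinates of $w$ lie strictly between the bounds, and at most $\eta n$ equal $1/\eta$. Thus $w\circ r$ has at most $5\eta d+1$ nonzero entries.

The vector $r-w\circ r$ lies in $F^\perp$ and has norm at most $\epsilon t^2\sqrt d/\eta$. It therefore equals $Zu$ for a form $u$ with

$$\|u\|\le\frac{\epsilon t^2\sqrt d}{\eta\sqrt\rho}=\frac{\sqrt2\,\epsilon t}{\eta^2}.$$

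Put $g'=g-u$. Then $Zg'=(Zg-r)+w\circ r$ has at most $\epsilon d+5\eta d+1\le7\eta d$ nonzero entries. Moreover,

$$\mu(\operatorname{sign}g'\ne\operatorname{sign}g)\le\mu(|g|\le t)+\mu(|u|>t)\le\epsilon+2\epsilon^2/\eta^4.$$

For small $\epsilon$ this is at most $\delta/2$, and in particular $g'\ne0$. Apply Proposition C.2 to $g'$. The total failure probability is at most $2\epsilon/\eta+e^{-7\eta d}$, which is below $\delta$ for small $\epsilon$. ∎

## D Proof of Theorem 3.3

Let $\mu$ be the law of $z=y\Phi(x)$. For $g=\langle\theta,\cdot\rangle\ne0$, we have $\operatorname{err}(\theta)=\mu(g\le0)$ and $\operatorname{err}(-\theta)=1-\operatorname{err}(\theta)$. The sample is almost surely interpolable, so $\inf\Delta=0$ by Appendix A.

**(a)** Suppose that $\Delta(\theta_k)\to0$. By (1) and (2), the labelled logits are eventually bounded by $K$, while the unlabelled logits diverge in absolute value. Hence $\|\theta_k\|\to\infty$, and every limit point $v$ of $\theta_k/\|\theta_k\|$ is orthogonal to all labelled feature vectors. Apply Proposition C.2 to $v$ and $-v$, and use the continuity of $\operatorname{err}$ at $v$.

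**(b)** Take $\epsilon$ from Proposition C.3 for $\delta/2$, and choose $t$ with $\omega(t)\le\epsilon$. Symmetrisation and contraction give

$$\mathbb E\sup_{\|f_\theta\|_{L^2}\le1}\frac1{n_u}\sum_{j\in\mathcal U}|f_\theta(x_j)|\le1+2\sqrt{d/n_u}\le4.$$

With probability at least $1-\delta/2$, this supremum is at most $8/\delta$. Put

$$M=\frac{16K}{\delta\epsilon t^2},\qquad\varepsilon=\min\Big\{\epsilon,\ \frac{\epsilon|\psi_*|}2,\ \frac{\lambda h(M)}2\Big\}.$$

Suppose that $\Delta(\theta)\le\varepsilon$. By (1), at least half of the unlabelled logits exceed $M$ in absolute value. Hence $\|f_\theta\|_{L^2}\ge\delta M/16$. By (2), all but at most $\epsilon n_l$ labelled logits have absolute value at most $K$, and $K\le\epsilon t^2\|f_\theta\|_{L^2}$. Proposition C.3 therefore applies to both $\theta$ and $-\theta$. ∎

## E Proof of Theorem 3.4

Rescale so that the kernel is $e^{-\|x-x'\|^2/2}$. Then

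$$f_\theta(x)=e^{-\|x\|^2/2}P_\theta(x),\qquad P_\theta(x)=\sum_{a\in\mathbb N^p}\theta_a\frac{x^a}{\sqrt{a!}}.$$

These functions are analytic, so the distribution is non-degenerate. Let the support lie in $Q=[-R,R]^p$. Write $n=n_l$ and $D=(p!\,n)^{1/p}$. Polynomials of degree at most $q$ form a space of dimension $\binom{q+p}p\sim(q/D)^pn$. Constants and asymptotic terms below are deterministic, and may depend on the distribution and on $A$.

For a polynomial $P$, let $\|P\|_\infty$ be its maximum modulus on the complex polydisc of radius $R+1$. We need three facts, for $q\ge1$.

First, if $P\ne0$ has degree at most $q$, then

$$\mathbb P\big(|P(x)|\le\eta^q\|P\|_\infty\big)\le C\eta\qquad(\eta>0).\tag{8}$$

Indeed, the Remez inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_Q|P|\le\Big(\frac{4p\operatorname{vol}Q}{\operatorname{vol}S}\Big)^q\sup_S|P|$$

for measurable $S\subset Q$ of positive volume. Bernstein's growth inequality in each variable gives $\|P\|_\infty\le C^q\sup_Q|P|$. Take $S$ to be the sublevel set in (8), and use the bound on the density.

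Second, if $P_\theta$ has degree at most $q$, Cauchy's estimates give

$$\|\theta\|\le(q+1)^{p/2}\sqrt{q!}\,\|P_\theta\|_\infty.\tag{9}$$

Third, if $P$ is the truncation of any $P_\theta$ at degree $q$, the Cauchy–Schwarz inequality gives

$$\sup_Q|P_\theta-P|\le\|\theta\|\Big(\sum_{j>q}\frac{(pR^2)^j}{j!}\Big)^{1/2}\le\frac{C^q\|\theta\|}{\sqrt{q!}}.\tag{10}$$

**Lemma E.1.** *With probability tending to one, the value of (Z) is at most $D^{(1/2+o(1))D}$.*

*Proof.* We construct a product $P^{(1)}P^{(2)}$ that vanishes on the labelled points and is not too small on any unlabelled point.

Let $r=D^{-1/2}$, and let $\Gamma\subset Q$ be an $r$-net with $O(r^{-p})=O(\sqrt n)$ points. Let $q$ be the least degree with $\binom{q+p}p\ge n+|\Gamma|$, so that $q\sim D$. For each $i\in\mathcal L$, choose $P_i$ of degree at most $q$, with $\|P_i\|_\infty=1$, that vanishes on $\Gamma$ and on the other labelled points. Make this choice without using $x_i$.

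Put $\eta=1/\log D$, and call $i$ *good* if $|P_i(x_i)|\ge\eta^q$. By (8) and Markov's inequality, with probability tending to one at most $\sqrt\eta\,n$ indices are bad. On this event, define

$$P^{(1)}=1-\sum_{i\text{ good}}\frac{P_i}{P_i(x_i)}.$$

This polynomial equals $1$ on $\Gamma$ and vanishes at the good points. It satisfies $\log\|P^{(1)}\|_\infty=O(D\log\log D)$.

By counting dimensions, there is also a polynomial $P^{(2)}$ of degree at most $q'=\lceil\eta^{1/(2p)}D\rceil=o(D)$, with $\|P^{(2)}\|_\infty=1$, that vanishes at the bad points. Both polynomials depend only on the labelled sample.

Put $\zeta=1/(n_un^2)$, so that $\log(1/\zeta)=O(\log D)$. By (8),

$$|P^{(2)}(x)|\ge\zeta^{q'}=D^{-o(D)}$$

outside a set of probability $O(\zeta)$.

For $P^{(1)}$ we use a Cartan-type estimate. Fix $x_0\in\Gamma$ and a real unit vector $u$, and put $\phi(s)=P^{(1)}(x_0+su)$. Then $\phi(0)=1$, and $|\phi|\le\|P^{(1)}\|_\infty$ on the complex unit disc. By Jensen's formula, the number $J$ of roots of modulus at most $2r$ satisfies

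$$J\le\frac{\log\|P^{(1)}\|_\infty}{\log(1/(2r))}=o(D).$$

Write $\phi(s)=\prod_w(1-s/w)$, with the product over the roots. If $s\in[0,r]$ is at distance at least $2r\zeta$ from all roots, then

$$|\phi(s)|\ge2^{-q}\zeta^J\ge D^{-o(D)}.$$

The excluded values of $s$ have total length at most $4r\zeta q$. Integrate in polar coordinates and sum over $\Gamma$. The bound $|P^{(1)}(x)|\ge D^{-o(D)}$ then holds on $Q$ outside a set of volume $O(|\Gamma|r^p\zeta q)=O(D\zeta)$.

Since $n_uD\zeta\to0$, both lower bounds hold at all unlabelled points with probability tending to one. Multiplying $P^{(1)}P^{(2)}$ by a factor $D^{o(D)}$ thus gives a feasible point of (Z). Its degree is at most $(1+o(1))D$, and its maximum modulus is at most $D^{o(D)}$. Inequality (9) concludes the proof. ∎

*Proof of the theorem.* Work on the event of Lemma E.1, and let $v$ be any solution of (Z). Fix $\delta\in(0,1)$, and fix $\beta>0$ with $(1+\beta)^p<2$. Let $P$ be the truncation of $P_v$ at degree $q=\lceil(1+\beta)D\rceil$. By (10), for large $n$,

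$$\sup_Q|P_v-P|\le e_n:=D^{-\beta D/3}.$$

Hence $|P(x_i)|\le e_n$ at every labelled point. Since $|P_v|\ge1$ at an unlabelled point, we also have $\|P\|_\infty\ge1/2$. By (8), $\|P\|_{L^2}\ge e^{-O(D)}$.

Apply Proposition C.3 to the vector $z=y\,(x^a)_{|a|\le q}$, whose dimension $d'$ satisfies $n/d'\to(1+\beta)^{-p}$. By (8), the small-ball hypothesis holds with $t=(\epsilon/C)^q$. For large $n$, we have $e_n\le\epsilon t^2\|P\|_{L^2}$. Therefore, with probability at least $1-\delta-o(1)$ and simultaneously for all solutions $v$, both $P$ and $-P$ have test error at least

$$\mathcal E\big((1+\beta)^{-p}\big)-\delta-o(1).$$

The signs of $P$ and $f_v$ can differ on $Q$ only where $|P|\le e_n$. By (8), this set has probability at most $C(2e_n)^{1/q}\to0$. Since $\beta$ and $\delta$ can be taken arbitrarily small, the supremum of $|\operatorname{err}(v)-1/2|$ over the solutions of (Z) tends to $0$ in probability. Theorem 3.1 and the continuity of $\operatorname{err}$ complete the proof. ∎

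## F Proof of Corollary 3.5

The first claim follows from Theorem 3.2(b).

For the second, let $d=n_l+2$ and $\Phi(x)=x=y(1,\xi)/\sqrt2$. Here $y$ is a uniform sign, and $\xi$ is independent of $y$ and uniform in the unit ball of $\mathbb R^{d-1}$. This distribution is non-degenerate. It satisfies the hypotheses of Theorem 3.2 with $B=\sqrt2$, and it satisfies (3) with $\omega(t)=Ct$ by log-concavity.

Using only the labelled sample, choose a unit vector $w$ orthogonal to all labelled $\xi_i$. Put

$$M=(\gamma d)^{-1/4},\qquad\theta=\sqrt2\,\big(t_*,\,M\sqrt d\,w\big).$$

Then $M\to\infty$ and $\gamma\|\theta\|^2\to0$. All labelled margins equal $t_*$. For a fresh $\xi$, the variable $\sqrt d\,\langle w,\xi\rangle$ converges in law to a standard normal. Hence

$$\mathbb E\Delta(\theta)=\lambda\,\mathbb Eh\big(t_*+M\sqrt d\,\langle w,\xi\rangle\big)\to0.$$

Since $\Delta(\hat\theta_\gamma)\le\Delta(\theta)+\gamma\|\theta\|^2$, we get $\Delta(\hat\theta_\gamma)\to0$ in probability. As $n_l/d\to1$, Theorem 3.3(b) gives $\operatorname{err}(\hat\theta_\gamma)\to1/2$ in probability. ∎
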